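# A Short Proof of the Koch–Piasko Theorem on the Hopfield Model

Claude

*Autonomous unpublished manuscript*

We give an elementary proof that the free energy and the magnetization of the Hopfield model with $N$ spins and $p$ patterns converge to their Curie–Weiss values whenever $p/N\to0$. The triangle inequality reduces a small power of the partition function to an average at a single site. No estimate on typical patterns or on random matrices is needed.

**KEY WORDS:** Hopfield model; free energy; mean field theory; fractional moments.

## 1. INTRODUCTION AND MAIN RESULTS

The Hopfield model [1] stores $p$ patterns $\xi^1,\dots,\xi^p$, chosen from $\mathscr S=\{-1,1\}^N$, in the Hamiltonian

$$H_N(\eta,\xi,S)=-\frac1N\sum_{1\le i<j\le N}\ \sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu S_iS_j-\eta\sum_{i=1}^N\xi_i^\nu S_i,\qquad S\in\mathscr S \tag{1.1}$$

The last term is a field of strength $\eta$ along the pattern $\xi^\nu$. Write $\mathbb E$ for the uniform average over $\xi$, under which the $\xi_i^\mu$ are independent symmetric signs. At inverse temperature $\beta>0$, the average free energy density and the magnetization are

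$$F_N(\beta,\eta)=-\frac1{\beta N}\,\mathbb E\ln\sum_{S\in\mathscr S}e^{-\beta H_N(\eta,\xi,S)},\qquad m_N(\beta,\eta)=-\frac{\partial}{\partial\eta}F_N(\beta,\eta) \tag{1.2}$$

Their limits will be expressed through the Curie–Weiss function

$$\Phi(\beta,\eta)=\max_{r\in\mathbb R}\Big[\ell(r+\eta)-\frac{r^2}2\Big],\qquad \ell(x)=\frac1\beta\ln(2\cosh\beta x) \tag{1.3}$$

**Theorem 1.1.** Let $\beta>0$, let $\nu$ be a positive integer, and suppose that $p=p(N)\ge\nu$ and $p/N\to0$. Then $F_N\to F_\infty=-\Phi$ for every real $\eta$, and $m_N\to m_\infty=\partial\Phi/\partial\eta$ for every $\eta\ne0$. In particular, the limits depend on $(\beta,\eta)$ alone. If $a_1(\beta)$ denotes the largest root of $a=\tanh(\beta a)$, then

$$\begin{aligned}\beta F_\infty(\beta,\eta)&=-\ln2-\frac12\int_0^\beta a_1(t)^2\,dt+\mathcal O(\eta)\\ m_\infty(\beta,\eta)&=\operatorname{sgn}(\eta)\,a_1(\beta)+\mathcal O(\eta),\qquad \eta\ne0,\quad\beta\ne1\end{aligned} \tag{1.4}$$

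This contains Theorem 1.1 of Koch and Piasko [2], who assume $\beta\ne1$ and $2^p\le N^\alpha$ with $\alpha<1$. (Their definition of $m_N$ is printed without the minus sign in (1.2). The quantity computed in their Eq. (2.38), for which (1.4) holds, is the one used here.)

The proof in ref. 2 groups the sites into $2^p$ classes, shows that these typically have almost equal sizes, and analyzes the resulting function of $2^p$ variables near its minimum. Shcherbina and Tirozzi [3] and Koch [4] extended the result on the free energy to $p/N\to0$; see ref. 5 for a review, and ref. 6 for a compact later version. These are the simplest earlier proofs known to us, and the closest to ours. They linearize the Hamiltonian and compare $\ln\cosh$ with a quadratic function. This leaves an error governed by the random matrix $(N^{-1}\sum_i\xi_i^\mu\xi_i^\kappa)_{\mu,\kappa}$. One must then prove that this matrix is typically close to the identity in norm, and control the contribution of the patterns for which it is not. The case where $p/N$ has a positive limit was treated recently by far more elaborate methods [7, 8].

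Our proof removes both of these last steps, because it averages over all patterns at once. Let $\xi_i=(\xi_i^1,\dots,\xi_i^p)$, and let $b\in\mathbb R^p$ be $\eta$ times the $\nu$th coordinate vector. Using the Euclidean inner product and norm on $\mathbb R^p$, set

$$M(S)=\frac1N\sum_{i=1}^NS_i\xi_i,\qquad U(S)=\frac12\|M(S)\|^2+\langle b,M(S)\rangle,\qquad Z=\sum_{S\in\mathscr S}e^{\beta NU(S)} \tag{1.5}$$

Then $H_N=p/2-NU$, so $Z$ is the partition function up to a factor $e^{\beta p/2}$. Theorem 1.1 is a consequence of the following bounds, which hold for all $N$ and all $p\ge\nu$.

**Theorem 1.2.** Let $0<s\le\min\{\beta,1/10\}$ and $C=10+2\eta^2$. Then

(i) $Z\ge e^{\beta N\Phi}$ for every $\xi$.

(ii) $\mathbb E\,Z^{s/\beta}\le s^{-p/2}\,e^{sN(\Phi+Cs)}$.

The reason for taking a small power is that $\mathbb E Z$ is too large at low temperature. For example, all patterns coincide with probability $2^{-(p-1)N}$, and then $Z\ge e^{\beta pN/2}$.

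Several ingredients are borrowed. Part (i) is the usual mean field bound, and the Gaussian identity (2.2) is the Hubbard–Stratonovich transformation. The concavity of $\ln\cosh\sqrt u$ is taken from the earlier proofs; see Eq. (2.15) of ref. 6. Fractional moments are a familiar tool for other disordered systems [9], and the corresponding computation of $\mathbb E Z$ for $\beta<1$ is the classical annealed bound; see, e.g., Lemma 3.5 of ref. 7. The step that we have not found elsewhere is Proposition 2.1, where the Gaussian identity is applied at the inverse temperature $s$ and the triangle inequality carries it over to $\beta$.

Section 2 proves Theorem 1.2. Section 3 deduces Theorem 1.1 by standard one-variable calculus.

## 2. THE FRACTIONAL MOMENT BOUND

Note that $\ell$ is even, increasing on $[0,\infty)$, and satisfies $|\ell'|\le1$. In particular, $\Phi$ is even in $\eta$. Let $\gamma$ be the Gaussian probability measure on $\mathbb R^p$ with mean $b$ and covariance $(sN)^{-1}\mathrm{Id}$.

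**Proposition 2.1.** If $0<s\le\beta$, then for every $\xi$,

$$Z^{s/\beta}\le\int\prod_{i=1}^Ne^{s\ell(\langle\xi_i,y\rangle)}\,d\gamma(y) \tag{2.1}$$

*Proof.* The formula for the Laplace transform of a Gaussian measure gives

$$e^{sNU(S)}=\int e^{sN\langle M(S),y\rangle}\,d\gamma(y) \tag{2.2}$$

Regard both sides as vectors indexed by $S$, and take the norm $\|v\|_q=(\sum_S|v(S)|^q)^{1/q}$ with $q=\beta/s\ge1$. The left side has norm $Z^{s/\beta}$. The integrand has norm

$$\Big(\sum_{S}\prod_{i=1}^Ne^{\beta S_i\langle\xi_i,y\rangle}\Big)^{s/\beta}=\prod_{i=1}^N\big(2\cosh\beta\langle\xi_i,y\rangle\big)^{s/\beta}=\prod_{i=1}^Ne^{s\ell(\langle\xi_i,y\rangle)}$$

The norm of an integral is at most the integral of the norm. ∎

For fixed $y$, the $N$ factors in (2.1) are independent and identically distributed, so it suffices to average one of them.

**Proposition 2.2.** For $s>0$ and $y\in\mathbb R^p$, the variable $X=\langle\xi_1,y\rangle$ satisfies

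$$\mathbb E\,e^{s\ell(X)}\le e^{s\ell(\|y\|)+s^2\|y\|^2} \tag{2.3}$$

*Proof.* Put $V=s[\ell(X)-\ell(0)]$, so that $|V|\le s|X|$. By Jensen's inequality and the inequality between geometric and arithmetic means,

$$e^{-\mathbb EV}\,\mathbb Ee^{V}\le\mathbb Ee^{-V}\,\mathbb Ee^{V}\le(\mathbb E\cosh V)^2\le(\mathbb E\cosh sX)^2=\prod_{\mu=1}^p\cosh^2(sy_\mu)\le e^{s^2\|y\|^2}$$

Thus $\mathbb Ee^{s\ell(X)}\le e^{s\mathbb E\ell(X)+s^2\|y\|^2}$. The function $u\mapsto\ell(\sqrt u)$ is concave on $[0,\infty)$, because its derivative $\tanh(\beta\sqrt u)/(2\sqrt u)$ decreases. Since $\mathbb EX^2=\|y\|^2$, Jensen's inequality gives $\mathbb E\ell(X)\le\ell(\|y\|)$. ∎

*Proof of Theorem 1.2.* (i) For any real $r$, we have $U\ge\frac12M_\nu^2+\eta M_\nu\ge(r+\eta)M_\nu-\frac12r^2$. Summing over the spins gives $Z\ge e^{\beta N[\ell(r+\eta)-r^2/2]}$. Now maximize over $r$.

(ii) The two propositions and the independence of the vectors $\xi_i$ give

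$$\mathbb E\,Z^{s/\beta}\le\int e^{sN[\ell(\|y\|)+s\|y\|^2]}\,d\gamma(y) \tag{2.4}$$

Let $r=\|y-b\|$, so that $\|y\|\le r+|\eta|$. From (1.3) and $|\ell'|\le1$ we get the two bounds

$$\ell(r+|\eta|)\le\Phi+\frac{r^2}2,\qquad \ell(r+|\eta|)\le\ell(|\eta|)+r\le\Phi+1+\frac{r^2}4$$

Their average with weights $1-10s$ and $10s$ shows that $\ell(\|y\|)\le\Phi+10s+(1-5s)r^2/2$. Adding $s\|y\|^2\le2sr^2+2s\eta^2$, we obtain

$$\ell(\|y\|)+s\|y\|^2\le\Phi+Cs+\frac{1-s}2\,\|y-b\|^2 \tag{2.5}$$

Insert this into (2.4). The integral that remains is

$$\int e^{sN(1-s)\|y-b\|^2/2}\,d\gamma(y)=\Big(\frac{sN}{2\pi}\Big)^{p/2}\int_{\mathbb R^p}e^{-s^2N\|x\|^2/2}\,dx=s^{-p/2}$$

which proves (ii). ∎

## 3. THE THERMODYNAMIC LIMIT

We first verify the classical properties of $\Phi$ that enter (1.4).

**Proposition 3.1.** The function $\Phi(\beta,\cdot)$ is differentiable at every $\eta\ne0$, and (1.4) holds with $F_\infty=-\Phi$ and $m_\infty=\partial\Phi/\partial\eta$.

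*Proof.* By symmetry we may assume $\eta\ge0$, and then restrict the maximum in (1.3) to $r\ge0$. The function

$$h(r)=\beta^{-1}\tanh^{-1}(r)-r,\qquad 0\le r<1$$

is strictly convex, vanishes at $0$, tends to infinity as $r\to1$, and has $a_1=a_1(\beta)$ as its largest zero. Hence $h\le0$ on $[0,a_1]$ and $h'>0$ on $(a_1,1)$. The equation $h(a)=\eta$ therefore has exactly one solution $a\in[a_1,1)$, which is smooth in $\eta$ for $\eta>0$.

The $r$-derivative of the bracket in (1.3) is $\tanh[\beta(r+\eta)]-r$. It has the sign of $\eta-h(r)$ on $[0,1)$ and is negative for $r\ge1$. So the maximum is attained at the critical point $r=a$, and the chain rule gives

$$\frac{\partial\Phi}{\partial\eta}=\tanh[\beta(a+\eta)]=a,\qquad\eta>0 \tag{3.1}$$

Since $h'(0)=1/\beta-1$, we have $a_1=0$ for $\beta\le1$ and $a_1>0$ for $\beta>1$. It follows that $h'(a_1)>0$ if $\beta\ne1$: directly for $\beta<1$, and by strict convexity for $\beta>1$. Convexity then yields $0\le a-a_1\le\eta/h'(a_1)$, which proves the second line of (1.4).

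For the first line it suffices to take $\eta=0$, because $|\ell'|\le1$ implies $|\Phi(\beta,\eta)-\Phi(\beta,0)|\le|\eta|$. Substituting $u=\beta r$, we have

$$\beta\Phi(\beta,0)=\max_{u\in\mathbb R}\Big[\ln(2\cosh u)-\frac{u^2}{2\beta}\Big] \tag{3.2}$$

with the maximum at $u=\beta a_1(\beta)$. This expression is convex in $1/\beta$, hence continuous, and it equals $\ln2$ for $\beta\le1$. For $\beta>1$, the implicit function theorem shows that $a_1$ is smooth, so the $\beta$-derivative of (3.2) is $u^2/(2\beta^2)=a_1(\beta)^2/2$. Integration in $\beta$ completes the proof. ∎

*Proof of Theorem 1.1.* Since $H_N=p/2-NU$,

$$\frac p{2N}-F_N=\frac1{\beta N}\,\mathbb E\ln Z\le\frac1{sN}\ln\mathbb E\,Z^{s/\beta}$$

by Jensen's inequality. Theorem 1.2 therefore gives

$$\Phi\le\frac p{2N}-F_N\le\Phi+Cs+\frac p{2sN}\ln\frac1s \tag{3.3}$$

Letting $N\to\infty$ and then $s\to0$, we conclude that $F_N\to-\Phi$ for every $\eta$.

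The function $-F_N$ is convex in $\eta$, since the logarithm of a sum of exponentials of affine functions is convex. For $\delta>0$, its derivative thus satisfies

$$\frac{F_N(\beta,\eta-\delta)-F_N(\beta,\eta)}\delta\le m_N(\beta,\eta)\le\frac{F_N(\beta,\eta)-F_N(\beta,\eta+\delta)}\delta \tag{3.4}$$

Let $N\to\infty$ and then $\delta\to0$. If $\eta\ne0$, both bounds tend to $\partial\Phi/\partial\eta$ by Proposition 3.1. The same proposition gives (1.4). ∎

**Remark.** Self-averaging of the free energy also follows from Theorem 1.2. Given $\varepsilon>0$, fix an admissible $s$ with $Cs\le\varepsilon/2$. By Markov's inequality, the bounds $\Phi\le(\beta N)^{-1}\ln Z\le\Phi+\varepsilon$ fail for at most a fraction $s^{-p/2}e^{-s\varepsilon N/2}$ of all choices of $\xi$. This fraction is exponentially small in $N$ when $p/N\to0$.
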